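\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\Cas}{\mathsf{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rl}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal estimation of finite dimensional states\\
with a single continuous time measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gu\c{t}\u{a}, Janssens and Kahn showed that an adaptive procedure based on
continuous time measurements estimates a qubit state optimally, provided that
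the state is not totally mixed. We prove that one fixed continuous time
measurement is locally asymptotically minimax at every state, in every
dimension $d$. The $n$ systems are coupled collectively and isotropically to
$d^2-1$ fields, which are observed by homodyne detection. The estimator is
obtained from the logarithm of a $d\times d$ matrix driven by the record.

For all $n$, all durations $\tau$ and all states, the rescaled Hilbert--Schmidt
risk exceeds the optimal constant by at most $(d^2-1)/4\tau+d(d^2-1)/12n$. On
states of rank $r\le\tau$ the same estimator has the optimal order $rd/n$ in
squared trace norm.

We also determine the cost of a finite duration. We find the exact local
minimax risk over all feedback strategies with selfadjoint collective couplings
of bounded strength. The smallest worst case excess risk is $(d^2-1)/4\tau$,
even if non-selfadjoint couplings are allowed, and the fixed measurement attains
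it.
\end{abstract}

\section{Introduction}

Suppose that $n$ quantum systems with $d$ levels have been prepared in the same
unknown state $\rho$. We measure them, compute an estimate $\hat\varrho_n$ from
the outcome, and judge the procedure by its \emph{risk}
\begin{equation}\label{eq.risk}
R(\rho,\hat\varrho_n)=\E_\rho\|\hat\varrho_n-\rho\|_2^2 ,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For qubits
$\|\hat\varrho_n-\rho\|_1^2=2\|\hat\varrho_n-\rho\|_2^2$, so this is half of the
trace norm risk. The risk of a good procedure is of order $1/n$. For mixed
states the best constant requires a joint measurement, and one would like to
obtain that measurement from a simple physical interaction.

Gu\c{t}\u{a}, Janssens and Kahn \cite{GJK} did this for qubits. They localize the
state using a fraction of the sample and rotate the remaining qubits accordingly.
They then apply two couplings to a bosonic field, the first followed by
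heterodyne and the second by homodyne detection. With couplings of order
$n^{-1/2}$, these are run for times $\ln n$ and $\gg\sqrt n$ respectively.
Their main result \cite[Theorem 6.1]{GJK} says that the procedure is locally
asymptotically minimax around each state with largest eigenvalue $\mu>1/2$, with
trace norm risk $(8\mu-4\mu^2+o(1))/n$. Their coupling is singular at the totally
mixed state, and they leave open this case and that of higher dimensions.

In this paper we remove the restrictions on the state and on the dimension, and
we dispense with adaptivity. We monitor all the collective observables
$n^{-1/2}\sum_k\sigma_a^{(k)}$ simultaneously for a time $\tau$, where
$(\sigma_a)$ is an orthonormal basis of the traceless selfadjoint matrices. This
is the \emph{isotropic measurement} introduced for spins in \cite{SJRKD,JC}.
From the records $Y_a$ we compute
\begin{equation}\label{eq.estimator}
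dK_s=\frac1{\sqrt n}\sum_a\sigma_aK_s\circ dY_a(s),\quad K_0=\one,
\qquad
\check\rho_n=\frac{\one}{d}+\frac1{4\tau}\log (K_\tau^*K_\tau) ,
\end{equation}
where $\circ$ denotes the Stratonovich differential. Our estimator $\hat\rho_n$
is the state closest to $\check\rho_n$ in Hilbert--Schmidt norm. For qubits,
Theorem \ref{th.finite} reads
\begin{equation}\label{eq.qubit}
n\,\E_\rho\|\hat\rho_n-\rho\|_1^2\le 8\mu-4\mu^2+\frac{3}{2\tau}+\frac1n
\qquad\text{for all $n$, $\tau$ and $\rho$.}
\end{equation}

The main results are Theorems \ref{th.main} and \ref{th.time}. The first says
that $\hat\rho_n$ is locally asymptotically minimax among all measurements, at
every state and in every dimension, as soon as $\tau\to\infty$, however slowly.
The second gives the best possible risk when $\tau$ stays finite, allowing
feedback and arbitrary measurements of the fields. In particular, the term
$3/2\tau$ in \eqref{eq.qubit} cannot be lowered by any collective coupling of
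the same strength.

The proofs do not use local asymptotic normality. The upper bounds come from an
exact solution of the dynamics, which is insensitive to multiple or vanishing
eigenvalues. The lower bounds come from the fact that a measurement of short
duration disturbs the systems only a little.

Section \ref{sec.estimation} reviews earlier work and fixes the notation.
In section \ref{sec.evolution} we solve the dynamics. Sections \ref{sec.finite}
and \ref{sec.clt} treat the risk for finite $n$ and the limit distribution, and
section \ref{sec.optimal} contains the optimality theorems. The lower bounds and
the construction of an optimal feedback strategy are in the appendices.

\section{State estimation}\label{sec.estimation}

If arbitrary measurements are allowed, the asymptotic theory is well developed.
The Holevo bound \cite{Holevo} is attained, under various regularity conditions,
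by two step procedures \cite{HM,KG,YFG,YCH}. Local minimax theorems are proved in
\cite{GG,FY}, and in \cite{LN} for states of low rank. For finite samples,
$O(rd/\epsilon^2)$ copies suffice to estimate a state of rank $r$ within trace
distance $\epsilon$ \cite{OW}, and this order is optimal \cite{SSW}; see also
\cite{HHJWY}. The procedures which achieve it rely on Keyl's covariant
measurement \cite{Keyl,OW,PSW} or on random purification \cite{PSTW}.
Thus neither the constant $R_\infty$ below nor the rate $rd/n$ is new. What we
show is that both are attained by a constant coupling to fields, and how much
time this takes.

Less is known about physical realizations. Besides \cite{GJK}, the closest works
are the following. Tsang \cite{Tsang} proposes to approach the Holevo bound in
general models by coupling collective observables to bosonic ancillas. The
coupling is chosen from a preliminary estimate, and the dynamics is analysed by
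replacing the observables with their Gaussian limits. Shojaee, Jackson,
Riofr\'{\i}o, Kalev and Deutsch \cite{SJRKD} show that the isotropic measurement
of a spin tends for long times to the spin coherent state measurement, which is
optimal for \emph{pure} qubits, and they study finite times numerically. Jackson
and Caves \cite{JC} describe that measurement as a diffusion on $SL(2,\CC)$ and
on hyperbolic space. The factorization \eqref{eq.kraus} and the link with the
heat equation are the $d$ level versions of observations made in these two
papers. Earlier schemes for tomography by continuous measurement include
\cite{SJD,CRD}.

\subsection{Notation and the local minimax risk}

Let $d\ge2$ and $m=d^2-1$. Let $\p$ be the space of traceless selfadjoint
$d\times d$ matrices, with a basis $\sigma_1,\dots,\sigma_m$ satisfying
$\Tr\sigma_a\sigma_b=\delta_{ab}$. We denote the eigenvalues of a state $\rho$ by
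$\mu_i$, and put $\bar\rho=\rho-\one/d$ and
$\Var_\rho B=\Tr\rho B^2-(\Tr\rho B)^2$. Since $\sum_a\sigma_a^2=(d-1/d)\one$, we
have $\sum_a\Var_\rho\sigma_a=d-\Tr\rho^2$. For an operator $B$ on one system, let
$B^{(k)}$ be its copy on the $k$-th system and
\[
J(B)=\sum_{k=1}^nB^{(k)},\qquad F(B)=J(B)/\sqrt n,\qquad F_a=F(\sigma_a).
\]
The operator norm is written $\|\cdot\|$, and $C$ is a constant which may change
from line to line.

Fix any radii $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$. The
\emph{local maximum risk} of a state valued estimator is
\[
\Rl_n(\hat\varrho_n,\rho_0)=\sup_{\|\rho-\rho_0\|_1\le\varepsilon_n}nR(\rho,\hat\varrho_n).
\]
The choice in \cite{GJK} is $\varepsilon_n=n^{-1/2+\epsilon}$ with
$0<\epsilon<1/12$. The limits of $\Rl_n$ will be expressed by the functions
\[
\chi_\tau(z)=\frac z2\coth(2\tau z),\qquad
\chi^*_\tau(z)=
\begin{cases}
\dfrac1{4\tau}+\dfrac{\tau z^2}{4},&\tau|z|\le1,\\[2mm]
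|z|/2,&\tau|z|\ge1,
\end{cases}
\]
with $\chi_\tau(0)=1/4\tau$ and $\chi_\infty(z)=|z|/2$. Note that
\begin{equation}\label{eq.chi}
|z|/2\le\chi_\tau(z)\le |z|/2+1/4\tau .
\end{equation}
We put
\begin{equation}\label{eq.Rtau}
R_\tau(\rho)=d-\Tr\rho^2+\frac{d-1}{4\tau}+\sum_{i\ne j}\chi_\tau(\mu_i-\mu_j),
\end{equation}
and define $R^*_\tau(\rho)$ by the same formula with $\chi_\tau^*$ in place of
$\chi_\tau$. The value
\[
R_\infty(\rho)=d-\Tr\rho^2+\sum_{i<j}|\mu_i-\mu_j|
\]
is the Holevo bound for the risk \eqref{eq.risk}. For qubits,
$2R_\infty=8\mu-4\mu^2$.

\section{Time evolution of the monitored systems}\label{sec.evolution}

\subsection{The quantum stochastic differential equation}

We couple the systems to $m$ bosonic fields in the vacuum state $\Omega$, with
annihilation processes $A_a(s)$. The joint evolution is given by the
Hudson--Parthasarathy equation \cite{HP}
\[
dU_s=\sum_a\Big(F_a\,(dA_a^*-dA_a)-\tfrac12F_a^2\,ds\Big)U_s,\qquad U_0=\one .
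\]
Homodyne detection measures the commuting quadratures $Y_a(s)=A_a(s)+A_a^*(s)$,
$s\le\tau$. Identify the Fock space with $L^2$ of the Wiener measure $\mathbb W$,
in such a way that the $Y_a$ are the coordinate processes. Then
$U_s(\phi\otimes\Omega)=M_s\phi$, where
\[
dM_s=\sum_a\big(F_a\,dY_a-\tfrac12F_a^2\,ds\big)M_s,\qquad M_0=\one,
\]
and the record has law $\Tr(\rho^{\otimes n}M_\tau^*M_\tau)\,d\mathbb W$; see
\cite{BHJ}.

The Casimir operator $\Cas=\sum_aJ(\sigma_a)^2$ commutes with every $J(B)$ and
every $B^{\otimes n}$. The process $K_s$ in \eqref{eq.estimator} takes values in
$SL(d,\CC)$, and by the chain rule
\[
dK_s^{\otimes n}=\sum_aF_aK_s^{\otimes n}\circ dY_a
=\Big(\sum_aF_a\,dY_a+\frac{\Cas}{2n}\,ds\Big)K_s^{\otimes n}.
\]
It follows that
\begin{equation}\label{eq.kraus}
M_s=e^{-s\Cas/n}K_s^{\otimes n}.
\end{equation}
From now on we write
\[
t=\tau/n,\qquad X=\tfrac12\log(K_\tau^*K_\tau)\in\p,\qquad Z=X/2\tau ,
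\]
so that $\check\rho_n=\one/d+Z$. The eigenvalues of $X$ are $x_i$, and
$x_{ij}=x_i-x_j$.

\subsection{The distribution of the outcome}

Let $\delta_i=(d+1-2i)/2$, so that $|\delta|^2=d(d^2-1)/12$, and define the smooth
functions
\[
\vartheta(X)=\prod_{i<j}\frac{\sinh x_{ij}}{x_{ij}},\qquad
\Phi(X)=\frac{\|X\|_2^2}{2t}+\log\vartheta(X).
\]
We use two classical results.

The first concerns the manifold of positive matrices $P=e^{2X}$ of determinant
one, with the metric $\frac14\Tr(P^{-1}dP)^2$. The maps $P\mapsto g^*Pg$ with
$g\in SL(d,\CC)$ are isometries, and the volume measure is
$\nu(dX)=\vartheta(X)^2dX$. The Brownian motion with generator $\Delta/2$,
started at $\one$, has at time $t$ the density
\begin{equation}\label{eq.heat}
h_t(X)=(2\pi t)^{-m/2}e^{-2t|\delta|^2}e^{-\Phi(X)}
\end{equation}
with respect to $\nu$ \cite{Gangolli}.

The second concerns the irreducible representations $\pi_\lambda$ occurring in
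$(\CC^d)^{\otimes n}$. They are indexed by the partitions $\lambda$ of $n$ with at
most $d$ parts. Put $D_\lambda=\diag(\lambda_i-n/d+\delta_i)\in\p$. On the
component of type $\lambda$, the operator $\Cas$ equals
$\|D_\lambda\|_2^2-|\delta|^2$. The formulas of Weyl and Harish-Chandra \cite{HC}
give
\begin{equation}\label{eq.character}
\vartheta(X)\,\frac{\Tr\pi_\lambda(e^{2X})}{\dim\pi_\lambda}
=\int_{U(d)}e^{2\Tr(XUD_\lambda U^*)}\,dU .
\end{equation}
Let $p_\lambda$ be the weight of this component in the state $\rho^{\otimes n}$.

\begin{lemma}\label{lem.law}
{\rm(a)} The matrix $X$ has density
$h_t(X)\Tr\big(\rho^{\otimes n}e^{-2t\Cas}(e^{2X})^{\otimes n}\big)$ with respect
to $\nu$.

{\rm(b)} The spectrum of $nZ$ has the same law as that of
$D_\lambda+G/2\sqrt t$, where $\lambda$ has law $(p_\lambda)$ and $G$ is an
independent standard Gaussian vector of $\p$.
\end{lemma}

\begin{proof}
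Under $\mathbb W$ the generator of $K_s$ maps a function $f$ to
$\frac1{2n}\sum_a\frac{d^2}{dv^2}f(e^{v\sigma_a}K)|_{v=0}$. The curves
$v\mapsto K^*e^{2v\sigma_a}K$ are geodesics through $K^*K$ with orthonormal
velocities. Hence $K_s^*K_s$ is a diffusion with generator $\Delta/2n$, and (a)
follows from \eqref{eq.kraus} and \eqref{eq.heat}.

Let $f$ be bounded and invariant under unitary conjugation. In computing
$\E_\rho f(X)$ we may average $(e^{2X})^{\otimes n}$ over conjugations. By Schur's
lemma this gives the scalar $\Tr\pi_\lambda(e^{2X})/\dim\pi_\lambda$ on the
component $\lambda$. Using \eqref{eq.character}, and then the invariance of $f$
again, we obtain
\[
\E_\rho f(X)=\sum_\lambda p_\lambda\,(2\pi t)^{-m/2}\int_\p f(X)\,
e^{-\|X-2tD_\lambda\|_2^2/2t}\,dX .
\]
Since $nZ=X/2t$, this is (b).
\end{proof}

\subsection{A tilting identity}

To control the eigenvectors of $X$ we use the symmetry under $SL(d,\CC)$. Let
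$\mathsf L(x)=\coth x-1/x$. This is an odd function with $|\mathsf L|\le1$ and
$0\le\mathsf L'\le1/3$. With $\nabla$ the Euclidean gradient on $\p$, put
\[
S=\tfrac12\nabla\Phi(X)=nZ+\Lambda,\qquad \Lambda=\tfrac12\nabla\log\vartheta(X).
\]
In an eigenbasis of $X$ the matrix $\Lambda$ is diagonal, with entries
$\ell_i=\frac12\sum_k\mathsf L(x_{ik})$. In particular $\|\Lambda\|\le d/2$.
For $B\in\p$ define a flow $X^v=2\tau Z^v$ on $\p$ by
\[
e^{2X^v}=e^{vB/2}e^{2X}e^{vB/2},\qquad v\in\mathbb R .
\]
The map $\chi_\tau(\ad Z)$ multiplies the $(i,j)$ entry of a matrix, in an
eigenbasis of $Z$, by $\chi_\tau(z_i-z_j)$, where $z_i=x_i/2\tau$.

\begin{lemma}\label{lem.tilt}
We have $\frac d{dv}Z^v=\chi_\tau(\ad Z^v)B$. At $v=0$ the first derivative of
$\Phi(X^v)$ is $\Tr SB$, and the second derivative $q_X(B)$ satisfies
\begin{equation}\label{eq.q}
0\le q_X(B)-n\Tr\big(B\,\chi_\tau(\ad Z)B\big)\le d\,\|B\|_2^2 .
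\end{equation}
For every state $\rho$ and every $v$,
\begin{equation}\label{eq.tilt}
\E_\rho\, e^{\Phi(X)-\Phi(X^{-v})}=(\Tr\rho e^{vB})^n ,
\end{equation}
and consequently
\begin{equation}\label{eq.moments}
\E_\rho S=n\bar\rho,\qquad
\E_\rho\big(\Tr(S-n\bar\rho)B\big)^2=n\Var_\rho B+\E_\rho\, q_X(B).
\end{equation}
\end{lemma}

\begin{proof}
By continuity it suffices to compute the derivatives when $X$ has simple spectrum.
In an eigenbasis of $X$, the derivative of $e^{2X^v}$ at $v=0$ has entries
$\frac12(e^{2x_i}+e^{2x_j})B_{ij}$. Therefore
$\dot X_{ij}=\frac12x_{ij}\coth(x_{ij})B_{ij}$ for $i\ne j$, and
$\dot X_{ii}=\frac12B_{ii}$. This is the equation for $Z^v$. As $S$ is diagonal,
it also gives $\dot\Phi=2\Tr S\dot X=\Tr SB$. Differentiating once more, we find
that the difference in \eqref{eq.q} is
\[
\Tr\dot\Lambda B=\frac12\sum_{i\ne j}(\ell_i-\ell_j)\coth(x_{ij})|B_{ij}|^2
+\frac14\sum_{i<j}\mathsf L'(x_{ij})(B_{ii}-B_{jj})^2 .
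\]
For $x_{ij}>0$ we have $0\le\ell_i-\ell_j\le\min(d,\,d\,x_{ij}/6)$ and
$\coth x_{ij}\le1+1/x_{ij}$. So the coefficient of $|B_{ij}|^2$ lies in
$[0,7d/12]$. The last term lies between $0$ and $\frac d{12}\sum_iB_{ii}^2$. This
proves \eqref{eq.q}.

Write the left side of \eqref{eq.tilt} as an integral by Lemma \ref{lem.law}(a),
and substitute $X^v$ for $X$. This preserves $\nu$. The result is the integral of
the density in Lemma \ref{lem.law}(a) with $\rho$ replaced by
$e^{vB/2}\rho e^{vB/2}$. By homogeneity it equals $(\Tr\rho e^{vB})^n$.

By \eqref{eq.chi} and Gronwall's inequality,
\begin{equation}\label{eq.gronwall}
\|Z^v-Z\|_2\le C|v|\,(1+\|Z\|_2),\qquad|v|\le1,
\end{equation}
where $C$ depends only on $B$ and on an upper bound for $1/\tau$. Thus for fixed
$n$ and $\tau$ the first two derivatives of $\Phi(X^v)$ are $O(1+\|X\|_2)$ on
$|v|\le1$. By Lemma \ref{lem.law}(b), $\|X\|_2$ has Gaussian tails. We may
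therefore differentiate \eqref{eq.tilt} twice at $v=0$, and this gives
\eqref{eq.moments}.
\end{proof}

{\bf Remark.} By \eqref{eq.moments}, $\one/d+S/n$ is an exactly unbiased estimator
of $\rho$ for every duration. As $\tau\to\infty$ with $n$ fixed, its eigenvalues
converge in law to $(\lambda_i+d+1-2i)/n$. Shifts of this kind were found by
Pelecanos, Spilecki and Wright \cite{PSW} to remove the bias of Keyl's estimator.

\section{The risk for a finite sample}\label{sec.finite}

\begin{theorem}\label{th.finite}
For all $d\ge2$, $n\ge1$, $\tau>0$ and every state $\rho$,
\begin{equation}\label{eq.finite}
nR(\rho,\hat\rho_n)\le R_\infty(\rho)+\frac{d^2-1}{4\tau}+\frac{d(d^2-1)}{12n}.
\end{equation}
Moreover there is an absolute constant $C$ such that, if $\rho$ has rank $r$,
\begin{equation}\label{eq.rank}
\E_\rho\|\hat\rho_n-\rho\|_1^2\le C\,\frac{rd}{n}\Big(1+\frac r\tau\Big).
\end{equation}
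\end{theorem}

\begin{proof}
Projection onto the convex set of states does not increase the distance to $\rho$.
So for \eqref{eq.finite} it suffices to treat $\check\rho_n$. By Lemma
\ref{lem.law}(b),
\[
\E\|nZ\|_2^2=\Tr(\rho^{\otimes n}\Cas)+|\delta|^2+\frac m{4t}
=n^2\|\bar\rho\|_2^2+n(d-\Tr\rho^2)+|\delta|^2+\frac{mn}{4\tau}.
\]
By \eqref{eq.moments}, $\E\,nZ=n\bar\rho-\E\Lambda$. Expanding the square, we get
the identity
\begin{equation}\label{eq.exact}
n\,\E\|\check\rho_n-\rho\|_2^2
=d-\Tr\rho^2+2\,\E\Tr\rho\Lambda+\frac m{4\tau}+\frac{|\delta|^2}n .
\end{equation}
In an eigenbasis of $X$,
\[
2\Tr\rho\Lambda=\sum_{i<j}\mathsf L(x_{ij})(\rho_{ii}-\rho_{jj})
\le\sum_{i<j}|\rho_{ii}-\rho_{jj}|\le\sum_{i<j}|\mu_i-\mu_j| .
\]
The last step holds because the sum is a symmetric convex function of the
diagonal of $\rho$, and the diagonal is majorized by the spectrum. This proves
\eqref{eq.finite}.

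For \eqref{eq.rank} we first bound $\beta=n\|\hat\rho_n-\check\rho_n\|$, by an
argument familiar from projected least squares estimation \cite{XK,GKKT}. The two
matrices have a common eigenbasis. Their eigenvalues are related by
$\hat\mu_i=(\check\mu_i-\theta)_+$, where $\theta\ge0$ is determined by
$\sum_i\hat\mu_i=1$. Suppose that $\max_i|\check\mu_i-w_i|\le b$ for some
probability vector $w$. Then $\sum_i(\check\mu_i-b)_+\le1$, so $\theta\le b$, and
$\check\mu_i-\hat\mu_i=\min(\check\mu_i,\theta)\in[-b,b]$. Take $w=\lambda/n$ in
Lemma \ref{lem.law}(b). By Weyl's inequality, $\beta$ is stochastically dominated
by $d/2+\|G\|/2\sqrt t$. The standard Gaussian bound $\E\|G\|^2\le Cd$ gives
\begin{equation}\label{eq.beta}
\E\beta^2\le Cd\,(d+1/t),\qquad \E\beta\le C(d+1/t).
\end{equation}

By \eqref{eq.chi}, for $i\neq j$ we have
$n\chi_\tau(z_i-z_j)\le\frac n2(\hat\mu_i+\hat\mu_j)+\beta+1/4t$, while
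$n\chi_\tau(0)=1/4t$. Let $B$ be selfadjoint with traceless part $B_0$. Passing from
$B$ to $B_0$ does not increase $\sum_iB_{ii}^2$, so \eqref{eq.q} yields
\[
q_X(B_0)\le n\Tr\hat\rho_nB^2+(\beta+d+1/4t)\|B\|_2^2 .
\]
Hence the traceless matrix $\Xi=S-n\bar\rho$ satisfies, by \eqref{eq.moments},
\[
\E(\Tr\Xi B)^2\le n\Tr\big((\rho+\E\hat\rho_n)B^2\big)+C(d+1/t)\|B\|_2^2 .
\]
Let $\Pi=\sum_{l\le r}|l\rangle\langle l|$ be the support projection of $\rho$.
Apply the last inequality to the real and imaginary parts of the matrices
$|k\rangle\langle l|$ with $k\le d$, $l\le r$. The squares of these selfadjoint
matrices add up to $(r\one+d\Pi)/2\le d\one$. Thus
$\E\|\Pi\Xi\|_2^2\le2nd+Crd(d+1/t)$.

Put $W=\hat\rho_n-\rho$. Since $\|nW-\Xi\|\le\beta+d/2$, \eqref{eq.beta} gives
\[
n^2\,\E\|\Pi W\|_2^2\le C(nd+rd^2+rd/t).
\]
In the decomposition $W=\Pi W+\Pi^\perp W\Pi+\Pi^\perp W\Pi^\perp$, the last term
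is positive and has trace $-\Tr\Pi W$. So
$\|W\|_1\le3\|\Pi W\|_1\le3\sqrt r\,\|\Pi W\|_2$, and
\[
\E\|W\|_1^2\le C\Big(\frac{rd}n+\frac{r^2d^2}{n^2}+\frac{r^2d}{n\tau}\Big).
\]
This proves \eqref{eq.rank} when $rd\le n$. Otherwise it follows from
$\|W\|_1\le2$.
\end{proof}

The estimator does not use the value of $r$. With $\tau\ge d$ it therefore attains
the optimal sample size $O(rd/\epsilon^2)$ for all ranks at once.

\section{Asymptotic normality}\label{sec.clt}

From here on $d$ is fixed, and constants may depend on it.

\begin{theorem}\label{th.clt}
Let the true states $\rho_n$ converge to an arbitrary state $\rho_0$, and let the
durations $\tau_n$ converge to $\tau\in(0,\infty]$. Then
$W_n=\sqrt n(\check\rho_n-\rho_n)$ converges in law, and with all moments, to the
centered Gaussian vector $W$ of $\p$ with covariance
\[
\E(\Tr WB)^2=\Var_{\rho_0}B+\Tr\big(B\,\chi_\tau(\ad\rho_0)B\big),\qquad B\in\p .
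\]
In particular $\E\|W_n\|_2^2\to R_\tau(\rho_0)$.
\end{theorem}

\begin{proof}
Fix $B\in\p$ and put $v=n^{-1/2}$. By Taylor's formula,
\[
\Phi(X)-\Phi(X^{-v})=v\Tr SB-\tfrac12\Theta_n(B),
\]
where $\Theta_n(B)=n^{-1}q_{X^{-v'}}(B)$ for some $v'\in[0,v]$. Also
$v\Tr SB=\sqrt n\Tr\rho_nB+\Tr W_nB+O(n^{-1/2})$, with a deterministic bound on
the remainder. So \eqref{eq.tilt} implies
\begin{equation}\label{eq.mgf}
\E\exp\big(\Tr W_nB-\tfrac12\Theta_n(B)\big)\longrightarrow
\exp\big(\tfrac12\Var_{\rho_0}B\big).
\end{equation}
By \eqref{eq.exact}, $Z\to\bar\rho_0$ in probability. Furthermore
$\chi_{\tau_n}\to\chi_\tau$ locally uniformly. Together with \eqref{eq.q} and
\eqref{eq.gronwall}, this shows that $\Theta_n(B)$ converges in probability to
$\Theta=\Tr(B\chi_\tau(\ad\rho_0)B)$, and that
$0\le\Theta_n(B)\le C(1+\|Z\|_2)$.

By Lemma \ref{lem.law}(b), $\|Z\|_2$ is stochastically dominated by
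$1+|\delta|/n+\|G\|_2/2\sqrt{n\tau_n}$. Each exponential moment of $\Theta_n(B)$ is
therefore bounded in $n$. By \eqref{eq.mgf} for $4B$, the right side of
\[
\big(\E\, e^{2\Tr W_nB}\big)^2\le\E\, e^{4\Tr W_nB-\Theta_n(4B)/2}\ \E\, e^{\Theta_n(4B)/2}
\]
is bounded. Since $e^{-\Theta_n(B)/2}\to e^{-\Theta/2}$ in $L^2$, the
Cauchy--Schwarz inequality allows us to replace $\Theta_n(B)$ by $\Theta$ in
\eqref{eq.mgf}. Hence the moment generating function of $W_n$ converges to that of
$W$ on all of $\p$, which gives convergence in law and of moments. The last
assertion follows by summing over $B=\sigma_a$.
\end{proof}

\section{Asymptotic optimality of the estimator}\label{sec.optimal}

\subsection{Optimality among all measurements}

\begin{theorem}\label{th.main}
Let $\rho_0$ be any state on $\CC^d$, and let $\hat\rho_n$ be computed from the
isotropic measurement of duration $\tau_n\to\tau\in(0,\infty]$. Then
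\begin{equation}\label{eq.limit}
\lim_{n\to\infty}\Rl_n(\hat\rho_n,\rho_0)=R_\tau(\rho_0).
\end{equation}
Every sequence of measurements and estimators $\hat\varrho_n$, which may depend on
$\rho_0$, satisfies
\begin{equation}\label{eq.lower}
\liminf_{n\to\infty}\Rl_n(\hat\varrho_n,\rho_0)\ge R_\infty(\rho_0).
\end{equation}
Thus $\hat\rho_n$ is locally asymptotically minimax at every state whenever
$\tau_n\to\infty$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th.clt} to states $\rho_n$ which nearly attain the supremum in
$\Rl_n$. Since $\|\hat\rho_n-\rho_n\|_2\le\|\check\rho_n-\rho_n\|_2$, the upper
limit in \eqref{eq.limit} is at most $R_\tau(\rho_0)$. For the converse consider
\begin{equation}\label{eq.base}
\rho_n^\circ=\rho_0+\frac{\varepsilon_n}4\Big(\frac{\one}d-\rho_0\Big).
\end{equation}
This state is within $\varepsilon_n/2$ of $\rho_0$, and its eigenvalues are at least
$\varepsilon_n/4d\gg n^{-1/2}$. By Theorem \ref{th.clt}, under $\rho_n^\circ$ the
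event $\hat\rho_n\ne\check\rho_n$ has vanishing probability and $\E\|W_n\|_2^4$ is
bounded. Hence $nR(\rho_n^\circ,\hat\rho_n)\to R_\tau(\rho_0)$.

Inequality \eqref{eq.lower} is the local minimax form of the Holevo bound, compare
\cite{GG,FY}. Appendix \ref{app.lower} contains a proof which is valid at every
$\rho_0$.
\end{proof}

{\bf Remark.} The same estimator is optimal for the loss
$1-\|\sqrt\rho\sqrt{\hat\varrho}\|_1^2$ at every faithful $\rho_0$, with local
minimax risk
\begin{equation}\label{eq.fidelity}
\frac{d-1}4+\sum_{i<j}\frac{\max(\mu_i,\mu_j)}{\mu_i+\mu_j}.
\end{equation}
Indeed, as $\rho,\hat\varrho\to\rho_0$ this bounded loss is equivalent to
$\sum_{i,j}w_{ij}|(\hat\varrho-\rho)_{ij}|^2$ in an eigenbasis of $\rho_0$, with
$w_{ij}=1/(2\mu_i+2\mu_j)$. So Theorem \ref{th.clt} with $\tau=\infty$ gives the
value \eqref{eq.fidelity}. For the lower bound, an estimate outside a small fixed
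ball around $\rho_0$ can be replaced by $\rho_0$ without increasing the loss when
$n$ is large. Appendix \ref{app.lower} then applies, since it treats arbitrary
positive weights. For qubits, \eqref{eq.fidelity} is the constant $\mu+1/4$ of
\cite{BBGMM,GJK}.

\subsection{Optimality for a given duration}

We now fix $\tau<\infty$ and allow the couplings, the control Hamiltonian and the
detection scheme to depend on past observations. We use the formalism of
controlled quantum flows \cite{BH}. A \emph{feedback strategy of duration $\tau$}
consists of the following.
\begin{itemize}
\item Finitely many vacuum fields $A_k$, and an ancilla in a fixed vector state.
\item An increasing family $(\Y_s)_{s\le\tau}$ of commutative von Neumann algebras,
where $\Y_s$ acts on the ancilla and on the fields up to time $s$. It describes what
has been observed by that time.
\item Couplings $L_k(s)=\sum_ac_{ka}(s)F_a$ and a Hamiltonian
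$H(s)=\sum_a\eta_a(s)F_a$. The coefficients $c_{ka}(s)$ and
$\eta_a(s)=\eta_a(s)^*$ belong to $\Y_s$ and are bounded and measurable in $s$. The
$m\times m$ matrix $\Gamma(s)=c(s)^*c(s)$ satisfies
\begin{equation}\label{eq.strength}
\Gamma(s)\le\one .
\end{equation}
\item A state valued estimator $\hat\varrho_n$ with entries in $\Y_\tau$.
\end{itemize}
An initial vector $\phi$ of the systems evolves into the joint vector $V_s\phi$,
where the isometries $V_s$ solve
\begin{equation}\label{eq.feedback}
dV_s=\sum_kL_kV_s\,dA_k^*-\Big(iH+\frac12\sum_kL_k^*L_k\Big)V_s\,ds .
\end{equation}
The strategy is called \emph{dispersive} if all $L_k$ are selfadjoint, that is, if
$c$ is real.

Condition \eqref{eq.strength} bounds the strength of the coupling and so fixes the
unit of time. The Hamiltonian may be arbitrarily large. The isotropic measurement
is the dispersive strategy with $c=\one$. The spontaneous emission coupling of
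\cite{GJK} is allowed, after rescaling time, but is not dispersive. Heterodyne
detection, photon counting and joint measurements of the entire output are all
allowed.

\begin{theorem}\label{th.time}
Let $0<\tau<\infty$.

{\rm(a)} For every state $\rho_0$ and every sequence of dispersive strategies of
duration $\tau$,
\begin{equation}\label{eq.lowertime}
\liminf_{n\to\infty}\Rl_n(\hat\varrho_n,\rho_0)\ge R^*_\tau(\rho_0).
\end{equation}
There is one sequence of such strategies for which
$\Rl_n(\hat\varrho_n,\rho_0)\to R_\tau^*(\rho_0)$ at every $\rho_0$.

{\rm(b)} Every sequence of feedback strategies of duration $\tau$, dispersive or not,
satisfies
\[
\sup_{\rho_0}\Big[\liminf_{n\to\infty}\Rl_n(\hat\varrho_n,\rho_0)-R_\infty(\rho_0)\Big]
\ge\frac{d^2-1}{4\tau},
\]
and equality holds for the isotropic measurement with the estimator $\hat\rho_n$.
\end{theorem}

\begin{proof}
In Appendix \ref{app.lower} we prove \eqref{eq.lowertime} for dispersive strategies
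at any $\rho_0$, and for all strategies at $\rho_0=\one/d$. The strategy which
attains the bound is constructed in Appendix \ref{app.upper}. This gives (a). Since
$R_\tau^*(\one/d)-R_\infty(\one/d)=m/4\tau$, it also gives the inequality in (b).
Equality for $\hat\rho_n$ follows from \eqref{eq.limit} and \eqref{eq.chi}.
\end{proof}

{\bf Remark.} For a qubit with Bloch vector of length $b=2\mu-1$, the optimal trace
norm constant for dispersive strategies is
\[
2R^*_\tau=
\begin{cases}
3-b^2+\tau b^2+3/2\tau,&\tau b\le1,\\
8\mu-4\mu^2+1/2\tau,&\tau b\ge1 .
\end{cases}
\]
In any dimension, the gain of the best dispersive strategy over the isotropic
measurement at a given state is exponentially small in $\tau$. Indeed
$\chi^*_\tau(0)=\chi_\tau(0)$ and $\chi^*_\tau(z)\ge|z|/2$, so that
\[
R_\tau(\rho)-R_\tau^*(\rho)\le
\sum_{i,j:\ \mu_i>\mu_j}\frac{2(\mu_i-\mu_j)}{e^{4\tau(\mu_i-\mu_j)}-1}.
\]

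\section{Conclusions}

We have strengthened the optimality theorem of \cite{GJK} in three ways.
\begin{itemize}
\item[I] Optimality holds in every dimension and at every state, including the
totally mixed state and states with multiple or zero eigenvalues. It is achieved
by a constant coupling and homodyne detection, with no preliminary estimate.
\item[II] The limit statement is accompanied by an inequality for every sample size,
whose remainder is explicit and does not depend on the state.
\item[III] Any duration tending to infinity suffices. For a bounded duration, the
optimal risk is known exactly at each state for dispersive couplings, and the
optimal worst case excess is known for all collective couplings.
\end{itemize}
We have assumed ideal detectors and no other source of decoherence. For $d\ge3$ the
squared trace norm is not locally quadratic, and for that loss we have proved
optimality only up to an absolute constant. The optimal risk at finite duration
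for non-dispersive couplings at a given state $\rho_0\ne\one/d$ remains open.

\appendix

\section{Appendix: Proof of the lower bounds}\label{app.lower}

We prove \eqref{eq.lower} and \eqref{eq.lowertime} together. The argument combines
Holevo's method \cite{Holevo}, the relation between error and disturbance which
goes back to Arthurs and Kelly \cite{AK}, and the integration by parts of the van
Trees inequality \cite{GL}. Constants may depend on $\tau$.

\subsection{Disturbance caused by a feedback strategy}

We may assume $H=0$. Indeed, let $N_s\in M_d\otimes\Y_s$ solve
$\dot N=-in^{-1/2}\sum_a\eta_a\sigma_aN$ with $N_0=\one$. Then
$(N_s^*)^{\otimes n}V_s$, with the tensor power taken over the commutative algebra
$\Y_s$, solves \eqref{eq.feedback} with $H=0$ and with $c$ multiplied on the right
by a real orthogonal matrix over $\Y_s$. This preserves \eqref{eq.strength} and
dispersivity. It also preserves the law of the estimator, because
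$N_\tau^{\otimes n}$ commutes with $\Y_\tau$.

Let $\psi\in\CC^d\otimes\CC^d$ be the purification of $\rho$ with coefficient matrix
$\sqrt\rho$. Put $\mathcal H=(\CC^d\otimes\CC^d)^{\otimes n}$, $\Psi=\psi^{\otimes n}$
and $\Psi_s=V_s\Psi$, where the strategy acts on the original systems only. We use
the notation $J(q)$, $F(q)$ also for operators $q$ on $\CC^d\otimes\CC^d$, and write
$\overline q=J(q)/n$. Thus $[F(p),F(q)]=\overline{[p,q]}$.

For $O\in\mathcal B(\mathcal H)\otimes\Y_s$ put
$\mathcal LO=\frac12\sum_k(L_k^*[O,L_k]+[L_k^*,O]L_k)$. Since $O$ commutes with the
coefficients $c_{ka}$,
\begin{equation}\label{eq.lindblad}
\mathcal LO=\frac12\sum_{a,b}\Gamma_{ab}\,[F_a,[O,F_b]]
+\sum_{a,b}(\im\Gamma_{ab})\,i[O,F_b]\,F_a .
\end{equation}
The second sum vanishes for dispersive strategies.

\begin{lemma}\label{lem.disturb}
Let $O_s=O_0+\int_0^s\dot O_v\,dv$, where $O_0\in\mathcal B(\mathcal H)$ and
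$\dot O_v\in\mathcal B(\mathcal H)\otimes\Y_v$ is bounded and measurable. Put
$\zeta_s=O_s\Psi_s-V_sO_0\Psi$ and
\[
\alpha_s^2=\int_0^s\sum_a\|[O_v,F_a]\Psi_v\|^2dv,\qquad
\beta_s=\int_0^s\|(\dot O_v+\mathcal LO_v)\Psi_v\|\,dv .
\]
Then $\|\zeta_s\|\le\alpha_s+2\beta_s$ and $\|V_s^*\zeta_s\|\le\beta_s$.
\end{lemma}

\begin{proof}
With $\mathsf G=-\frac12\sum_kL_k^*L_k$ we have $\zeta_0=0$ and
\[
d\zeta=\sum_k\big(L_k\zeta+[O,L_k]\Psi_s\big)dA_k^*
+\big(\mathsf G\zeta+[O,\mathsf G]\Psi_s+\dot O\Psi_s\big)ds .
\]
Note that $\sum_kL_k^*[O,L_k]+[O,\mathsf G]=\mathcal LO$. The It\^o rule gives, for
$\phi\in\mathcal H$,
\begin{align*}
\tfrac d{ds}\|\zeta\|^2&=\sum_k\|[O,L_k]\Psi_s\|^2
+2\re\langle\zeta,(\dot O+\mathcal LO)\Psi_s\rangle,\\
\tfrac d{ds}\langle V_s\phi,\zeta\rangle&=\langle V_s\phi,(\dot O+\mathcal LO)\Psi_s\rangle .
\end{align*}
The second line proves the second claim. By \eqref{eq.strength}, the sum in the first
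line is at most $\sum_a\|[O,F_a]\Psi_s\|^2$. So $z=\sup_{v\le s}\|\zeta_v\|$ satisfies
$z^2\le\alpha_s^2+2\beta_sz$, which proves the first claim.
\end{proof}

We shall use the lemma in two situations:
\begin{itemize}
\item[(D)] the strategy is dispersive and $\rho$ is arbitrary;
\item[(T)] the strategy is arbitrary and $\rho=\one/d+O(n^{-1/2})$.
\end{itemize}
In case (T) the $F_a$ have bounded fourth moments in the state $\Psi$. The operator
$\sum_aF_a^2=\Cas/n$ commutes with the $F_a$ and with $V_s$, so
$\sum_{a,b}\|F_aF_b\Psi_s\|^2=\|\Cas\Psi\|^2/n^2$. Hence
\begin{equation}\label{eq.fourth}
\|F_a\Psi_s\|^2\le\|F_a^2\Psi_s\|\le C\qquad\text{in case (T).}
\end{equation}
In both cases, averages remain close to their initial expectations:
\begin{equation}\label{eq.lln}
\big\|(\overline q-\langle\psi,q\psi\rangle)\Psi_s\big\|\le C\|q\|/\sqrt n,
\qquad s\le\tau .
\end{equation}
To see this, apply Lemma \ref{lem.disturb} to the constant operator
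$O=\overline q-\langle\psi,q\psi\rangle$. Both $\|O\Psi\|$ and $\|[O,F_a]\|$ are at
most $C\|q\|/\sqrt n$. By \eqref{eq.lindblad} and \eqref{eq.fourth}, so is
$\|\mathcal LO\,\Psi_s\|$.

\subsection{The local model}

With $\rho_n^\circ$ as in \eqref{eq.base} and $\kappa>0$ fixed, consider
\[
\rho=\rho_{n,u}=\rho_n^\circ+n^{-1/2}\sum_au_a\sigma_a,\qquad u\in[-\kappa,\kappa]^m .
\]
For large $n$ these states lie in the ball of radius $\varepsilon_n$ around $\rho_0$
and have eigenvalues at least $\varepsilon_n/8d$. If $\rho_0=\one/d$, they satisfy (T)
and have eigenvalues at least $1/2d$. We write $\E_u$ for the expectation under
$\rho_{n,u}$, and $\partial_a=\partial/\partial u_a$, $V=V_\tau$. Inner products are
linear in the second argument.

\begin{lemma}\label{lem.y}
Suppose that the strategies are dispersive, or that $\rho_0=\one/d$. Then there are
vectors $y_c=y_c(n,u)$, continuous in $u$, such that
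\begin{equation}\label{eq.yder}
2\re\langle y_c,TV\Psi\rangle=\partial_c\E_uT
\quad\text{for every selfadjoint }T\in\Y_\tau ,
\end{equation}
and, uniformly in $u$ and in $z\in\CC^m$,
\[
\Big\|\sum_cz_cy_c\Big\|\le(\sqrt\tau+o(1))|z|,\qquad\|V^*y_c\|=o(1).
\]
\end{lemma}

\begin{proof}
Let $l_c$ be the selfadjoint solution of $\sigma_c=\frac12(l_c\rho+\rho l_c)$. Then
$\langle\psi,l_c\psi\rangle=0$ and $\|l_c\psi\|^2=\Tr\rho l_c^2\le\|\rho^{-1}\|$.
Define the selfadjoint operator
\[
p_c=\tfrac i2\big(l_c|\psi\rangle\langle\psi|-|\psi\rangle\langle\psi|l_c\big).
\]
Its norm is $O(\varepsilon_n^{-1/2})=o(\sqrt n)$, and is $O(1)$ if $\rho_0=\one/d$. The
partial trace of $-i[p_c,|\psi\rangle\langle\psi|]$ over the purifying system is
$\sigma_c$. Consequently
\begin{equation}\label{eq.conjugate}
\langle\psi,i[p_c,\sigma_b]\psi\rangle=\delta_{cb},\qquad
\langle\Psi,i[F(p_c),V^*TV]\Psi\rangle=\partial_c\E_uT .
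\end{equation}
Put
\[
O_c(s)=F(p_c)-\sum_a\theta_{ac}(s)F_a,\qquad
\theta_{ac}(s)=\int_0^s\im\Gamma_{ac}(v)\,dv,
\]
and $y_c=i\big(O_c(\tau)V\Psi-VF(p_c)\Psi\big)$. The operator $O_c(\tau)$ is
selfadjoint and commutes with $T$, so $\langle O_c(\tau)V\Psi,TV\Psi\rangle$ is real.
Therefore \eqref{eq.yder} follows from \eqref{eq.conjugate}.

Next consider the selfadjoint operators
\[
Q_{cb}=i[O_c,F_b]-\delta_{cb}
=\big(\overline{i[p_c,\sigma_b]}-\delta_{cb}\big)
-\sum_a\theta_{ac}\,\overline{i[\sigma_a,\sigma_b]} .
\]
In case (D) we have $\theta=0$. In case (T), $\theta$ is bounded and
$\Tr\rho[\sigma_a,\sigma_b]=O(n^{-1/2})$. In either case \eqref{eq.lln} and
\eqref{eq.conjugate} give $\|Q_{cb}\Psi_s\|=o(1)$, uniformly in $s$ and $u$. By
\eqref{eq.lindblad} and the choice of $\theta$,
\[
\dot O_c+\mathcal LO_c=\frac12\sum_{a,b}\Gamma_{ab}[F_a,[O_c,F_b]]
+\sum_{a,b}(\im\Gamma_{ab})\,Q_{cb}F_a .
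\]
The first sum has norm at most $C(1+\|p_c\|)/\sqrt n=o(1)$. The second is present only
in case (T). There $Q=Q_{cb}$ satisfies $\|Q\|\le C$ and $\|[F_a,Q]\|=O(n^{-1/2})$, so
by \eqref{eq.fourth}
\[
\|QF_a\Psi_s\|^2\le\|Q^2\Psi_s\|\,\|F_a^2\Psi_s\|+\|[F_a,Q^2]\|\,\|F_a\Psi_s\|=o(1).
\]
Thus Lemma \ref{lem.disturb} applies to $\sum_cz_cO_c$ with
$\alpha_\tau\le(\sqrt\tau+o(1))|z|$ and $\beta_\tau=o(1)|z|$.
\end{proof}

\subsection{Proof of \eqref{eq.lower} and \eqref{eq.lowertime}}

Work in an eigenbasis of $\rho_0$, with eigenvalues $\mu_i$. We treat the loss
$\sum_{i,j}w_{ij}|(\hat\varrho_n-\rho)_{ij}|^2$ with arbitrary weights
$w_{ij}=w_{ji}>0$; the theorems concern $w_{ij}=1$. Passing to a subsequence, we may
assume that the local maximum risk converges to a finite number $\Rl$.

The estimator is described by the commuting bounded selfadjoint operators
$T_a=\sqrt n\Tr(\hat\varrho_n-\rho_n^\circ)\sigma_a$. For \eqref{eq.lower}, we obtain
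these operators and the isometry $V$ from a Naimark dilation of the measurement, and
we omit the vectors $y_a$ in what follows. Put
\[
e_a=(T_a-u_a)V\Psi,\qquad f_a=VF(\sigma_a-\Tr\rho\sigma_a)\Psi,
\]
and $\Sigma_{ab}(\rho)=\Tr\rho\sigma_a\sigma_b-\Tr\rho\sigma_a\Tr\rho\sigma_b$. Then
$\langle e_a,e_b\rangle$ is real and $\langle f_a,f_b\rangle=\Sigma_{ab}(\rho)$. From
$\rho(\sigma_a-\Tr\rho\sigma_a)=\sum_c\Sigma_{ac}\sigma_c$ and from \eqref{eq.yder} we get
\[
\langle f_a,e_b\rangle=\sum_c\Sigma_{ac}(\rho)\,\partial_c\E_uT_b,\qquad
2\re\langle y_a,e_b\rangle=\partial_a\E_uT_b .
\]

Average the Gram matrix of the vectors $e_a,f_a,y_a$ over the probability density
$\varpi(u)=\prod_a\kappa^{-1}\cos^2(\pi u_a/2\kappa)$. The upper limit of
$\int\|e_b\|^2\varpi$ is at most $\Rl/\min w_{ij}$, whatever the value of $\kappa$. For
$g=1$ or $g=\Sigma_{ac}(\rho_{n,u})$, integration by parts gives
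\[
\int g\,(\partial_c\E_uT_b-\delta_{cb})\,\varpi
=-\int(\E_uT_b-u_b)\,\partial_c(g\varpi).
\]
Here $|\E_uT_b-u_b|\le\|e_b\|$, $\partial_cg=O(n^{-1/2})$ and
$\int(\partial_c\varpi)^2/\varpi=\pi^2/\kappa^2$. So the modulus of the right side is at
most $C/\kappa+o(1)$, with $C$ independent of $\kappa$.

Let $n\to\infty$ and then $\kappa\to\infty$, along subsequences on which the averaged
Gram matrices converge. The limit is positive semidefinite, so it is the Gram matrix
of some vectors, which we call $e_a,f_a,y_a$ again. Put $N_a=e_a-f_a$, and extend all
four families linearly to traceless complex matrices by $e(\sigma_a)=e_a$, and so on.
We have shown that $\langle e_a,e_b\rangle$ is real and that
\begin{gather*}
\langle f_a,f_b\rangle=\Sigma_{ab}(\rho_0),\qquad
\langle f_a,N_b\rangle=\langle f_a,y_b\rangle=0,\\
2\re\langle y_a,N_b\rangle=\delta_{ab},\qquad\|y(B)\|\le\sqrt\tau\,\|B\|_2 .
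\end{gather*}
Since an average risk is at most the maximum risk,
\begin{equation}\label{eq.sum}
\Rl\ge\sum_{i,j}w_{ij}\|e(E_{ij})\|^2,\qquad
E_{ij}=|i\rangle\langle j|-\delta_{ij}\one/d .
\end{equation}
By orthogonality, $\|e(B)\|^2=\|f(B)\|^2+\|N(B)\|^2$.

\emph{Diagonal terms.} For selfadjoint $B$ we have
$\|B\|_2^2=2\re\langle y(B),N(B)\rangle\le2\sqrt\tau\|B\|_2\|N(B)\|$. Hence
\begin{equation}\label{eq.diag}
\|e(E_{ii})\|^2\ge\mu_i(1-\mu_i)+\frac{1-1/d}{4\tau}.
\end{equation}

\emph{Off-diagonal terms.} For $i\ne j$ put $N_+=\|N(E_{ij})\|$ and
$N_-=\|N(E_{ji})\|$. We have $\|f(E_{ij})\|^2=\mu_j$, and
$\|e(E_{ij})\|=\|e(E_{ji})\|$ because $\langle e_a,e_b\rangle$ is real. So
$N_+^2-N_-^2=\mu_i-\mu_j$. Writing $E_{ij}=(B_1+iB_2)/\sqrt2$ with $B_1,B_2$ orthonormal
in $\p$, we find
\[
1=\re\big(\langle y(E_{ij}),N(E_{ij})\rangle+\langle y(E_{ji}),N(E_{ji})\rangle\big)
\le\sqrt\tau\,(N_++N_-).
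\]
With $x=(N_++N_-)^2\ge1/\tau$ it follows that
\[
\frac{N_+^2+N_-^2}2=\frac14\Big(x+\frac{(\mu_i-\mu_j)^2}x\Big)
\ge\chi_\tau^*(\mu_i-\mu_j),
\]
and therefore
\begin{equation}\label{eq.offdiag}
\|e(E_{ij})\|^2\ge\frac{\mu_i+\mu_j}2+\chi^*_\tau(\mu_i-\mu_j).
\end{equation}
Inserting \eqref{eq.diag} and \eqref{eq.offdiag} in \eqref{eq.sum} proves
\eqref{eq.lowertime}.

For an arbitrary measurement we use only $\|N(E_{ii})\|\ge0$ and
$N_+^2+N_-^2\ge|\mu_i-\mu_j|$. These give \eqref{eq.diag} and \eqref{eq.offdiag} with
$1/4\tau$ replaced by $0$ and $\chi_\tau^*$ by $\chi_\infty$, which proves
\eqref{eq.lower}. \qed

\section{Appendix: Attainability in Theorem \ref{th.time}}\label{app.upper}

We construct dispersive strategies with $nR(\rho,\hat\varrho_n)\le R_\tau^*(\rho)+o(1)$,
uniformly in $\rho$. Since $R^*_\tau$ is continuous, this completes the proof of
Theorem \ref{th.time}(a).

\emph{First stage.} Run the isotropic measurement on all systems for the time
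$\tau_0=\tau/2\sqrt n$. By \eqref{eq.finite} we obtain a state $\tilde\rho$ with
$\E\|\tilde\rho-\rho\|_2^2=O(n^{-1/2})$, uniformly in $\rho$. Choose measurably an
eigenbasis of $\tilde\rho$, with eigenvalues $\tilde\mu_i$. Let $(\tilde\sigma_a)$ be an
orthonormal basis of $\p$ consisting of $d-1$ diagonal matrices and, for each $i<j$,
the pair
\[
(|i\rangle\langle j|+|j\rangle\langle i|)/\sqrt2,\qquad
i(|i\rangle\langle j|-|j\rangle\langle i|)/\sqrt2 .
\]
The number $\omega_{ba}=\Tr(\tilde\rho\,i[\tilde\sigma_b,\tilde\sigma_a])$ vanishes unless
$a$ and $b$ are the two members of a pair, in which case
$|\omega_{ba}|=|\tilde\mu_i-\tilde\mu_j|$. Put
\[
\tau'=\tau-\tau_0,\qquad g_a=\max_b|\omega_{ba}|,\qquad
\gamma_a=1/\max(1,\tau'g_a).
\]

\emph{Second stage.} Restart the clock and use the couplings
$L_a=\sqrt{\gamma_a}F(\tilde\sigma_a)$ for the time $\tau'$. Let $\xi_a=i(A_a^*-A_a)$ be
the quadrature conjugate to $Y_a$. Measure the output observables
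\[
T_a=\frac{Y_a(\tau')}{2\tau'\sqrt{\gamma_a}}
+\sum_b\sqrt{\gamma_b}\,\omega_{ba}\int_0^{\tau'}\Big(\frac s{\tau'}-\frac12\Big)d\xi_b(s).
\]
They commute, because the functions $1$ and $s/\tau'-1/2$ are orthogonal on
$[0,\tau']$. Let $\hat\varrho_n$ be the state closest to
$\one/d+n^{-1/2}\sum_aT_a\tilde\sigma_a$.

\emph{The risk.} Condition on the first stage record. Let $\Psi'$ be the conditional
vector of the purified systems, tensored with the vacuum of the unused fields, and let
$U_s$ be the unitary evolution of the second stage. Put
$\tilde F_a=F(\tilde\sigma_a-\Tr\rho\tilde\sigma_a)$. The quantum It\^o formula gives
\begin{gather*}
U_{\tau'}^*\xi_a(s)U_{\tau'}=\xi_a(s),\qquad
U_{\tau'}^*Y_a(\tau')U_{\tau'}=Y_a(\tau')+2\int_0^{\tau'}U_s^*L_aU_s\,ds,\\
U_s^*\tilde F_aU_s=\tilde F_a+\sum_b\sqrt{\gamma_b}\,\omega_{ba}\,\xi_b(s)+\mathcal E_a(s),
\end{gather*}
where
\[
\mathcal E_a(s)=\sum_b\sqrt{\gamma_b}\int_0^s
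U_v^*\big(\overline{i[\tilde\sigma_b,\tilde\sigma_a]}-\omega_{ba}\big)U_v\,d\xi_b(v)
+\int_0^sU_v^*(\mathcal L\tilde F_a)U_v\,dv .
\]
Here $\|\mathcal L\tilde F_a\|=O(n^{-1/2})$. To bound the first sum, use the It\^o
isometry, expand the $\tilde\sigma_a$ in the fixed basis, and apply \eqref{eq.lln} to the
whole two stage strategy, which is dispersive. Averaging over the first stage record,
we obtain
\[
\E\|\mathcal E_a(s)\Psi'\|^2\le C\big(n^{-1}+\E\|\tilde\rho-\rho\|_2^2\big)=o(1).
\]
Now $\frac1{\tau'}\int_0^{\tau'}\xi_b(s)\,ds=\int_0^{\tau'}(1-s/\tau')\,d\xi_b(s)$. So, up to
an error which is $o(1)$ in mean square, the vector
$(U_{\tau'}^*T_aU_{\tau'}-\sqrt n\Tr\rho\tilde\sigma_a)\Psi'$ equals
\[
\tilde F_a\Psi'+\frac{Y_a(\tau')}{2\tau'\sqrt{\gamma_a}}\Psi'
+\frac12\sum_b\sqrt{\gamma_b}\,\omega_{ba}\,\xi_b(\tau')\Psi' .
\]
These three vectors are orthogonal, since $\omega_{aa}=0$. The squared norms of the last
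two add up to
\[
\frac1{4\tau'\gamma_a}+\frac{\tau'\gamma_ag_a^2}4=\chi^*_{\tau'}(g_a).
\]
The sum $\sum_a\|\tilde F_a\Psi'\|^2$ does not depend on the orthonormal basis of $\p$.
Its expectation is therefore $\sum_a\|F(\sigma_a-\Tr\rho\sigma_a)\Psi_{\tau_0}\|^2$. By
Lemma \ref{lem.disturb} on the interval $[0,\tau_0]$, this is at most
$d-\Tr\rho^2+C\sqrt{\tau_0}$. Altogether
\[
nR(\rho,\hat\varrho_n)\le d-\Tr\rho^2+\frac{d-1}{4\tau'}
+\E\sum_{i\ne j}\chi^*_{\tau'}(\tilde\mu_i-\tilde\mu_j)+o(1).
\]
Since $\tau'\to\tau$ and $\chi^*_{\tau'}$ is $\frac12$-Lipschitz, the right side is
$R_\tau^*(\rho)+o(1)$, uniformly in $\rho$. \qed

\end{document}
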